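# THE LASSO DECONFOUNDS ITSELF: CAUSAL FEATURE SELECTION WITHOUT A SPECTRAL TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under dense hidden confounding, the Lasso selects many spurious features. Spectral deconfounding prevents this by shrinking the leading singular values of the design. We ask a different question: *What do the spurious features do when they are left in?* We show that they act as proxies for the confounders and remove the bias from the causal coefficients. For correlated Gaussian designs, the ordinary Lasso has $\ell_\infty$ error $O(\sqrt{\log p/n})$ up to sparsity of order $n/\log p$, provided the confounding is spread out. No lower bound on its strength is needed. For isotropic designs we find a sharp transition at an explicit penalty $\lambda_c$. Below $\lambda_c$, confounding disappears from every coordinate, and the thresholded Lasso attains the exact selection threshold of an oracle that observes the confounders. Above $\lambda_c$, for Gaussian loadings, confounding multiplies the noise level by exactly $\lambda/\lambda_c$, and we determine the number of false positives and the $\ell_2$ error with exact constants. The penalty that predicts best is $\sqrt2\,\lambda_c$, so tuning for prediction doubles the effective noise variance.

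## 1 INTRODUCTION

Hidden confounders bias high dimensional regression. When each confounder affects many covariates, the sparse causal coefficients can still be recovered, and the standard approach is to transform the data first. The Trim transformation (Ćevid et al., 2020) caps the singular values of the design and then runs the Lasso. Anonymous (2027) recently explained its success through feature selection: Trim restores the irrepresentable condition, so that causal features enter the solution path before spurious ones.

In this literature the untransformed Lasso is the baseline that fails, and its false positives are the symptom. However, a spurious feature is selected precisely because it carries information about the confounder, and a regression that includes enough such features has adjusted for it. This raises the question: *Does the Lasso remove dense confounding by itself, through its false positives?*

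We show that it does. With pervasive confounders and a conventional penalty, the Lasso makes about $\sqrt n$ false selections. Together they produce an $\ell_2$ error of about $n^{-1/4}$, so the baseline is indeed suboptimal. But each false coefficient is at the noise level, and thresholding deletes them all. With a somewhat smaller penalty, the remaining bias is negligible even relative to the noise.

Our contributions are:

- We prove an $\ell_\infty$ bound for the ordinary Lasso that allows correlated designs, unbounded eigenvalues and a dense perturbation of constant $\ell_2$ norm (Theorem 4.1).
- Below a critical penalty, we show that the Lasso coincides with soft thresholding of an unconfounded statistic, up to $o(n^{-1/2})$ in every coordinate (Theorem 4.3). This gives selection at the optimal constant and the $\ell_2$ rate $\sqrt{s/n}$.
- Above the critical penalty, we compute the bias, the number of false positives and the risk exactly (Theorem 4.5). Cross validation always lands in this biased phase (Corollary 5.1).

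**Notations.** Let $\ell=\sqrt{\log p/n}$ and $\eta_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\lambda_{\min}$ is the smallest singular value. $X_j$ and $E_j$ are columns, while $\Psi_j\in\mathbb R^q$ is the $j$th row of $\Psi$. "W.h.p." means with probability tending to one. We write $a\sim b$ if $a/b\to1$, in probability for random quantities. Positive constants $c,C$ may change between lines.

## 2 RELATED WORKS

**Spectral Deconfounding Methods.** Puffer (Jia & Rohe, 2015), factor adjustment (Fan et al., 2020) and Trim (Ćevid et al., 2020; Guo et al., 2022) all modify the design. For pervasive factors, $\lambda_{\min}^2(\Psi)\gtrsim p$, Trim attains the usual Lasso rates. Wang & Shah (2025) allow nonlinear models and relax this to $\lambda^2_{\min}(\Psi)\gtrsim\max\{p(\log p/n)^{1/6},p^{5/6}\}$, with $s\log p=o(\sqrt n)$.

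The closest selection result is that of Anonymous (2027), for Trim followed by linearized Bregman iteration. It assumes pervasive factors, $p\asymp n$, $s=o(\sqrt{n/\log n})$ and signals of order at least $\sqrt{qs\log s/n}$, and gives the $\ell_2$ rate $\sqrt{s\log s/n}$. Corollary 4.4 covers weaker factors, larger $p$ and larger $s$, attains the optimal signal strength, and removes the logarithm. In exchange, it requires more evenly sized loadings.

**Regression Without Adjustment.** Grimmer et al. (2023) observed that naive regression on many causes is asymptotically unbiased when infinitely many of them are confounded, since the other causes serve as proxies. That idea underlies this paper, but their analysis lets $n\to\infty$ first. Bratsberg et al. (2025) give upper bounds on the prediction error of the Lasso in latent factor models. To our knowledge, its coordinatewise behavior under dense confounding has not been determined.

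**Coordinatewise Theory of the Lasso.** Selection by thresholding goes back to Lounici (2008) and Meinshausen & Yu (2009). Bounds in $\ell_\infty$ involving $\|\Sigma^{-1}\|_\infty$ appear in van de Geer (2014) and Bellec & Zhang (2022). The latter reach $s\gg\sqrt n$, for a sparse regression vector under a sparse Riesz condition. Descriptions by soft thresholding and its correlated analogue are due to Bayati & Montanari (2012), Javanmard & Montanari (2018) and Celentano et al. (2023), all for bounded spectra. Under dense confounding, the regression vector is dense and the spectrum is unbounded.

Our Lemma C.1 adapts the Gaussian conditioning behind the leave-one-out test of Celentano et al. (2023). Penalties below the universal level are treated in the spirit of Bellec et al. (2018).

## 3 PRELIMINARIES, BACKGROUND, AND MOTIVATION

**Formulation.** We observe $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ from
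$$y=X\beta^*+U\phi+e,\qquad X=U\Psi^\top+E.\tag{1}$$
Here $U,E,e$ are independent, with i.i.d. rows distributed as $N(0,I_q)$, $N(0,\Sigma_E)$ and $N(0,1)$, where $\Sigma_E\succ0$. Other noise levels follow by rescaling $y$. Let $S=\mathrm{supp}(\beta^*)$, $T=S^c$, $s=|S|\ge1$ and $\beta^*_{\min}=\min_{j\in S}|\beta_j^*|$. We assume $p\ge\max(2,\sqrt n)$.

Put $\Sigma=\Psi\Psi^\top+\Sigma_E$ and $b=\Sigma^{-1}\Psi\phi$. As in Ćevid et al. (2020),
$$y=X(\beta^*+b)+\varepsilon_b,\tag{2}$$
where $\varepsilon_b\sim N(0,\sigma_b^2I_n)$ is independent of $X$, $1\le\sigma_b^2\le1+\|\phi\|_2^2$, and $b^\top\Sigma b\le\|\phi\|_2^2$.

**The Ordinary Lasso.** We study
$$\widehat\beta=\arg\min_\beta\ \frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1,\qquad r=y-X\widehat\beta,\qquad \widehat z=\widehat\beta+X^\top r/n.\tag{3}$$
The KKT conditions say that $\|X^\top r/n\|_\infty\le\lambda$ and $\widehat\beta=\eta_\lambda(\widehat z)$. Thus $\widehat z_j=\widehat\beta_j+\lambda\,\mathrm{sign}(\widehat\beta_j)$ on the selected features. Let $\mathrm{FP}=\|\widehat\beta_T\|_0$ be the number of false positives, and define
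$$\delta=\widehat\beta-\beta^*,\qquad\mu=\phi-\Psi^\top\delta,\qquad\nu=U^\top r/n,\qquad g=E^\top e/n.$$
The vector $\nu$ measures the confounding left in the residual.

Suppose $\Sigma_E=I_p$. The excess prediction risk on a new observation is then $\mathcal R(\lambda)=\|\delta\|_2^2+\|\mu\|_2^2$. Given $e$, the $g_j$ are i.i.d. $N(0,\tau_0^2)$, with $\tau_0=\|e\|_2/n\sim n^{-1/2}$. So $\beta^*+g$ is an ideal statistic, free of confounding.

**Dense Confounding.** The sharp results use the following regime.

**Assumption 3.1.** $\Sigma_E=I_p$ and $\|\phi\|_2=O(1)$. For constants $\gamma\ge1$, $\vartheta\in[0,1)$ and $\alpha\in[0,1/2)$, we have $p=n^{\gamma+o(1)}$, $s\le n^{\vartheta+o(1)}$, and
$$\lambda_{\min}(\Psi^\top\Psi)\ge p\psi^2/4,\qquad\max_j\|\Psi_j\|_2\le K\psi,\qquad\psi=n^{-\alpha+o(1)},\quad K=n^{o(1)}.$$

Pervasive confounding is the case $\alpha=0$. Taking traces shows that $q\le4K^2=n^{o(1)}$.

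**Motivation.** Heuristically, adjusting for $k$ null features leaves a fraction $1/(1+k\psi^2)$ of the confounder unexplained. The resulting bias is of order $1/(k\psi)$ per coefficient, which is below the noise once $k\gg\sqrt n/\psi$. At the penalty
$$\lambda(\kappa)=\sqrt{2\log(p/n^{\kappa})/n},$$
noise alone recruits about $n^\kappa$ features. This suggests the critical values
$$\kappa_c=\tfrac12+\alpha,\qquad L=\log(p\psi/\sqrt n),\qquad\lambda_c=\sqrt{2L/n}\sim\lambda(\kappa_c).$$

## 4 METHODOLOGY

### 4.1 An $\ell_\infty$ Bound at Every Confounding Strength

The first result does not use Assumption 3.1.

**Theorem 4.1.** *Suppose that $\max_j\Sigma_{jj}$, $\|\Sigma^{-1}\|_\infty$ and $\|\phi\|_2$ are at most $M$. There are $A,C$, depending only on $M$, such that with probability at least $1-C/p$,*
$$\|\widehat\beta-\beta^*-b\|_\infty\le C\lambda\qquad\text{for all }\lambda\in[A\ell,\ s^{-1/2}].$$

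The proof is in Appendix A. The range of $\lambda$ is nonempty when $s\log p\le n/A^2$. If $\|b\|_\infty=O(\ell)$, then $\lambda=A\ell$ gives $\|\delta\|_\infty\le C'\ell$. Hard thresholding at $C'\ell$ then leaves no false positive and has $\ell_2$ error at most $2C'\sqrt{s\log p/n}$. It recovers all signs if $\beta^*_{\min}>2C'\ell$.

*Remark 4.2.* These conditions concern how widely the confounding is spread. Let $P$ be the projection onto the column space of $\Psi$. Suppose that $\max_jP_{jj}=O(1/p)$, and that $\|\Sigma_E\|_2$, $\|\Sigma_E^{-1}\|_\infty$ and $\|\phi\|_2$ are bounded.

Woodbury's identity gives $\Sigma^{-1}=\Sigma_E^{-1}-\Sigma_E^{-1}H\Sigma_E^{-1}$ with $0\preceq H\preceq\|\Sigma_E\|_2P$. The entries of $H$ are therefore $O(1/p)$, and $\|\Sigma^{-1}\|_\infty=O(1)$. Moreover, $\Sigma_Eb$ lies in the range of $P$ and has bounded norm, so $\|b\|_\infty=O(p^{-1/2})$. Hence, for $p\gtrsim n$ and bounded $\Sigma_{jj}$, the conclusions above hold with no lower bound on the singular values of $\Psi$. Here $\|b\|_2$ can be of constant order, whereas the Trim guarantee of Ćevid et al. (2020) requires $\|b\|_2^2=O(s\log p/p)$.

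### 4.2 Below the Critical Penalty

**Theorem 4.3 (Self-deconfounding).** *Under Assumption 3.1, let $\lambda\sim\lambda(\kappa)$ be deterministic, with $\max(\kappa_c,\vartheta)<\kappa<1$. Then, for some $c>0$, w.h.p.*
$$\|\widehat z-(\beta^*+g)\|_\infty\le n^{-1/2-c},\qquad\text{and hence}\qquad\|\widehat\beta-\eta_\lambda(\beta^*+g)\|_\infty\le n^{-1/2-c}.$$

The proof is in Appendix B.1. In particular, $\sqrt n(\widehat z_j-\beta^*_j)$ is asymptotically standard normal, although neither the factors nor a precision matrix were estimated. The penalty needs little tuning: $\kappa=0.9$ works for all $\alpha<0.4$ and $\vartheta<0.9$.

To select features, we threshold the Lasso and undo its shrinkage. Define
$$\widetilde\beta_j=\widehat z_j\,\mathbf 1\{|\widehat z_j|>\sqrt{2\log p/n}\},\qquad B_*=\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt n}.$$
The level $B_*$ is the known threshold for exact selection without confounding (Butucea et al., 2018; Ndaoud & Tsybakov, 2020).

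**Corollary 4.4.** *In the setting of Theorem 4.3, fix $\omega\in(0,1)$.*

1. *If $\beta^*_{\min}\ge(1+\omega)B_*$, then $\mathrm{sign}(\widetilde\beta)=\mathrm{sign}(\beta^*)$ w.h.p. Moreover, $\sqrt n\|\widetilde\beta-\beta^*\|_2=\chi_s+o_p(\sqrt s)$, where $\chi_s^2$ is chi-squared with $s$ degrees of freedom.*
2. *Over $s$-sparse $\beta^*$ with $\beta^*_{\min}\ge(1-\omega)B_*$ and over $\|\phi\|_2\le1$, the worst-case probability of sign recovery tends to zero for every procedure, even one that observes $U$ and $\Psi$.*

In this regime, therefore, no spectral transformation can improve on the selection threshold of the ordinary Lasso.

### 4.3 Above the Critical Penalty

We now show that $\lambda_c$ is sharp. We use Gaussian loadings, as in the simulations of Anonymous (2027).

**Theorem 4.5.** *Fix $q$ and $\phi\ne0$, and let $\beta^*$ be deterministic. Let $\Psi$ have i.i.d. $N(0,\psi^2)$ entries, independent of $U,E,e$. Let $\Sigma_E,p,s,\psi$ be as in Assumption 3.1, with $\vartheta<\kappa_c$, and put $R_*=\|\phi\|_2/(\psi L\sqrt n)$. Suppose that $\lambda$, which may depend on the data, satisfies $\lambda/\lambda_c\to_p\rho\in(1,\infty)$. Then:*

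1. *(Bias.) For some $c>0$, $\|\widehat z-\beta^*-g-\Psi\nu\|_\infty\le n^{-1/2-c}$ w.h.p., and*
$$\sqrt n\,\psi\,\nu\to_p\sqrt{\rho^2-1}\ \phi/\|\phi\|_2.$$
2. *(False positives and risk.)*
$$\mathrm{FP}\sim\frac{\|\phi\|_2\sqrt n}{\psi\sqrt{\rho^2-1}},\qquad\mathcal R(\lambda)\sim\|\widehat\beta-\beta^*\|_2^2\sim\frac{\rho^2}{\sqrt{\rho^2-1}}\,R_*.$$

*Moreover, $\min_{\lambda\in[1/n,n]}\mathcal R(\lambda)\sim2R_*$. Every possibly random $\lambda\in[1/n,n]$ with $\mathcal R(\lambda)\sim2R_*$ satisfies $\lambda/\lambda_c\to_p\sqrt2$.*

The proof is in Appendix B.2. Combining the two parts gives
$$\nu=\frac{\phi+o_p(1)}{\psi^2\,\mathrm{FP}}.$$
The confounding bias is thus inversely proportional to the number of false positives. Raising the penalty removes false positives only by moving bias onto all the coefficients. Across coordinates, this bias acts as additional Gaussian noise.

**Corollary 4.6.** *In the setting of Theorem 4.5, let all nonzero entries of $\beta^*$ have magnitude $B$, and fix $\omega\in(0,1)$. If $B\ge(1+\omega)\rho B_*$, then w.h.p. some hard thresholding of $\widehat\beta$ recovers $\mathrm{sign}(\beta^*)$. If $B\le(1-\omega)\rho B_*$, then w.h.p. none does.*

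For pervasive confounders and $p\asymp n$, we have $\lambda_c\sim\sqrt{\log p/n}$. The universal penalty $\sqrt{2\log p/n}$ is then asymptotically the best for prediction. For selection, it needs signals $\sqrt2$ times larger than necessary.

## 5 APPLICATION TO CROSS VALIDATION

**Corollary 5.1.** *In the model of Theorem 4.5, fix $F\ge2$. Choose $\widehat\lambda$ from $\{2/n,3/n,\dots,1\}$ by cross validation with $F$ equal folds and squared loss. Then*
$$\widehat\lambda/\lambda_c\to_p\sqrt{2F/(F-1)}.$$

By Theorem 4.5, refitting at $\widehat\lambda$ inflates the effective noise variance by $2F/(F-1)$, which is $2.5$ for five folds. If the Lasso is to be thresholded for causal selection, the cross validated penalty is therefore too large, even though it already produces many false positives.

## 6 CONCLUSIONS AND DISCUSSIONS

The false positives of the Lasso adjust for dense confounding. Allowing enough of them and deleting them afterwards selects causal features as well as observing the confounders would.

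These results do not make spectral deconfounding redundant. Our proofs use Gaussianity, the exact constants need $\Sigma_E=I_p$, and Theorem 4.1 needs a bound on $\|\Sigma^{-1}\|_\infty$ that the estimation theory for Trim does not. We also exclude loadings with a few dominant rows. The exact limits may be approached slowly, and we report no simulations. Whether the untransformed Bregman path has a similar transition remains open.

## REFERENCES

Anonymous. Spectral deconfounding for causal inference from high-dimensional perturbed model. Under review at ICLR, 2027.

M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 58, 2012.

P. C. Bellec, G. Lecué, and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 46, 2018.

P. C. Bellec and C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 28, 2022.

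S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9, 2005.

A. Bratsberg, M. Thoresen, and J. J. Goeman. Bad estimation, good prediction: the Lasso in dense regimes. arXiv:2502.07959, 2025.

C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.*, 46, 2018.

M. Celentano, A. Montanari, and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 51, 2023.

D. Ćevid, P. Bühlmann, and N. Meinshausen. Spectral deconfounding via perturbed sparse linear models. *JMLR*, 21, 2020.

J. Fan, Y. Ke, and K. Wang. Factor-adjusted regularized model selection. *J. Econometrics*, 216, 2020.

J. Grimmer, D. Knox, and B. M. Stewart. Naïve regression requires weaker assumptions than factor models to adjust for multiple cause confounding. *JMLR*, 24, 2023.

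Z. Guo, D. Ćevid, and P. Bühlmann. Doubly debiased lasso: high-dimensional inference under hidden confounding. *Ann. Statist.*, 50, 2022.

A. Javanmard and A. Montanari. Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.*, 46, 2018.

J. Jia and K. Rohe. Preconditioning the lasso for sign consistency. *Electron. J. Stat.*, 9, 2015.

K. Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Stat.*, 2, 2008.

N. Meinshausen and B. Yu. Lasso-type recovery of sparse representations for high-dimensional data. *Ann. Statist.*, 37, 2009.

M. Ndaoud and A. B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inf. Theory*, 66, 2020.

G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 11, 2010.

R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.*, 7, 2013.

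R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Ann. Statist.*, 40, 2012.

S. van de Geer. Statistical theory for high-dimensional models. arXiv:1409.8557, 2014.

Y. Wang and R. D. Shah. Latent confounding in high-dimensional nonlinear models. arXiv:2508.06274, 2025.

## A PROOF OF THEOREM 4.1

Constants denoted by $C$ depend only on $M$, and $A$ is taken large compared with them. We may assume $\ell\le1/A$, since otherwise the range of $\lambda$ is empty. We work on the events of Lemmas C.1, D.1 and D.2, which hold together with probability at least $1-C/p$. In particular,
$$\|X^\top\varepsilon_b/n\|_\infty\le C\ell\le\lambda/2,\qquad\|Xb\|_2^2/n\le C,\qquad|\varepsilon_b^\top Xb|/n\le C\ell.$$

**Step I: the residual retains half of the noise.** Let $x=\|X(\delta-b)\|_2/\sqrt n$. Comparing the objective at $\widehat\beta$ and at $\beta^*$, and using (2), gives
$$x^2+\lambda\|\delta\|_1\le C+4\lambda\sqrt s\,\|\delta\|_2.$$
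Since $\lambda_{\min}(\Sigma)\ge1/M$, Lemma D.2 gives $\|\delta\|_2\le C(1+x+\ell\|\delta\|_1)$. Substitute this bound and use $\lambda\sqrt s\le1$ and $\ell\le\lambda/A$. We obtain
$$x\le C,\qquad\lambda\|\delta\|_1\le C,\qquad\|\delta\|_2\le C.$$
As $r=\varepsilon_b+Xb-X\delta$, it follows that $\|r\|_2\le C\sqrt n$ and
$$\varepsilon_b^\top r/n\ge\sigma_b^2-C\ell-C\ell\|\delta\|_1\ge\sigma_b^2-C/A\ge\sigma_b^2/2.\tag{4}$$

**Step II: one coordinate.** Fix $j$. Let $\Omega=\Sigma^{-1}$ have $j$th column $\Omega_j$, and put $\xi=X\Omega_j/\Omega_{jj}$. This is the residual of the population regression of $X_j$ on the other columns $X_{-j}$. It is independent of $X_{-j}$, and its entries have variance $\sigma_\xi^2=1/\Omega_{jj}\in[1/M,M]$.

Apply Lemma C.1 with $\theta=\beta_j^*+b_j$ and $\varepsilon=\varepsilon_b$. Its size conditions hold by Step I and $\|b\|_2\le C$. With $t=\delta_j-b_j$ and $\zeta=\xi+t(\sigma_\xi^2/\sigma_b^2)\varepsilon_b$, it gives
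$$|\langle\zeta,\varepsilon_b-t\xi-r\rangle|\le Cn\ell.$$
Expanding $\langle\zeta,\varepsilon_b-t\xi\rangle$ and applying Lemma D.1 to $\|\xi\|_2^2$, $\|\varepsilon_b\|_2^2$ and $\xi^\top\varepsilon_b$ shows that this inner product is also $O(n\ell)$. Therefore
$$\left|\frac{\xi^\top r}n+t\,\frac{\sigma_\xi^2}{\sigma_b^2}\,\frac{\varepsilon_b^\top r}n\right|\le C\ell.$$
The KKT conditions give $|\xi^\top r|/n\le\sigma_\xi^2M\lambda$. With (4), we conclude that $|t|\le2M\lambda+C\ell$. □

## B PROOFS FOR THE TRANSITION

### B.1 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* By Lemma C.2, $\mathcal R(\lambda)\le n^{-c}$ w.h.p., so Lemma C.3 applies. Put $m_j=\Psi_j^\top\nu$ and $D=\psi\|\nu\|_2$. Since $\lambda=O(\ell)$, for some $c>0$ we have
$$\widehat z_j=\beta_j^*+g_j+m_j+\Delta_j,\qquad|\Delta_j|\le\Delta+|m_j|/4,\qquad\Delta=n^{-1/2-c}.$$
As $|m_j|\le KD$, it suffices to prove that $D\le n^{-1/2-c'}$ for some $c'>0$.

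Let $\bar\delta=\eta_\lambda(\beta^*+g)-\beta^*$. We bound from both sides the quantity
$$Q=\sum_jm_j(\delta_j-\bar\delta_j)=\nu^\top(\phi-\mu-\Psi^\top\bar\delta).$$
We condition on $e$, with $\tau_0\sim n^{-1/2}$. Then $\pi=\mathbb P(g_1>\lambda\mid e)$ satisfies $p\pi=n^{\kappa+o(1)}$.

**Step I: upper bound.** The coordinates $\bar\delta_j$, $j\in T$, are independent and centered, with variance at most $2\pi\tau_0^2$. Hence
$$\mathbb E\big(\|\Psi_T^\top\bar\delta_T\|_2^2\mid e\big)\le2K^2\psi^2p\pi\tau_0^2\to0.$$
On $S$ we have $|\bar\delta_j|\le C\ell$ w.h.p. Also $\|\mu\|_2^2\le\mathcal R(\lambda)\to0$. Thus w.h.p.
$$Q\le(D/\psi)(C+CsK\psi\ell)\le n^{o(1)}D\,(n^\alpha+n^{\vartheta-1/2}).\tag{5}$$

**Step II: lower bound.** Let $J=S\cup\{j:|g_j|>\lambda-6\Delta\}$. By Markov's inequality and $\vartheta<\kappa$, we have $|J|\le n^{\kappa+o(1)}$ w.h.p. The terms of $Q$ are of two kinds.

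- If $|m_j|\ge4\Delta$, then $|\Delta_j|\le|m_j|/2$, and the $j$th term is nonnegative because $\eta_\lambda$ is monotone. If also $j\in T$ and $g_j\,\mathrm{sign}(m_j)>\lambda$, the term equals $m_j(m_j+\Delta_j)\ge m_j^2/2$.
- If $|m_j|<4\Delta$, then $|m_j+\Delta_j|\le6\Delta$. The term vanishes for $j\notin J$. For $j\in J$, it is at least $-24\Delta^2\ge m_j^2/2-32\Delta^2$.

Consequently,
$$Q\ge\tfrac12G(\nu)-32\Delta^2|J|,\qquad G(a)=\sum_{j\in T}\big(\mathrm{sign}(g_j)\Psi_j^\top a\big)_+^2\,\mathbf 1\{|g_j|>\lambda\}.$$

For a fixed unit vector $a$, $G(a)$ is a sum of independent terms in $[0,K^2\psi^2]$. Its mean is
$$\pi\sum_{j\in T}(\Psi_j^\top a)^2\ge\pi\psi^2(p/4-sK^2)\ge p\pi\psi^2/5.$$
Chernoff's bound gives $G(a)\ge p\pi\psi^2/10$, except with probability $\exp(-p\pi/(40K^2))$. On the unit sphere, $G$ is $2pK^2\psi^2$-Lipschitz, and there is a $p^{-2}$-net with at most $(3p^2)^q=\exp(n^{o(1)})$ points. So w.h.p. $G(a)\ge p\pi\psi^2\|a\|_2^2/11$ for all $a$. This yields
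$$Q\ge n^{\kappa-o(1)}D^2-n^{\kappa+o(1)}\Delta^2.\tag{6}$$

Combining (5) and (6),
$$D\le n^{o(1)}\big(n^{\alpha-\kappa}+n^{\vartheta-\kappa-1/2}+\Delta\big).$$
Each term is polynomially smaller than $n^{-1/2}$, because $\kappa>1/2+\alpha$ and $\kappa>\vartheta$. □

*Proof of Corollary 4.4.* Write $g_j=\tau_0Z_j$, where the $Z_j$ are i.i.d. standard normal and $\sqrt n\tau_0=1+O(\ell)$ w.h.p. A union bound gives
$$\mathbb P\big(\max_j|Z_j|>\sqrt{2\log p}-n^{-c}\big)=O(1/\sqrt{\log p})$$
for every fixed $c>0$. By Theorem 4.3, $\widetilde\beta_T=0$ w.h.p. Also $\max_{j\in S}|g_j|\le\sqrt{2\log s/n}+o_p(\ell)$, so every causal feature is retained with the correct sign. On this event, $\|\widetilde\beta-\beta^*\|_2$ is within $\sqrt s\,n^{-1/2-c}$ of $\tau_0\|Z_S\|_2$. This proves part 1.

For part 2, let $B=(1-\omega)B_*$. Draw $\beta^*$ uniformly from the vectors with exactly $s$ nonzero entries, each equal to $\pm B$, and set $\phi=-\Psi^\top\beta^*$. Then $\mathbb E\|\phi\|_2^2\le sB^2K^2\psi^2\to0$, so $\|\phi\|_2\le1$ w.h.p.

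Under this prior $y=E\beta^*+e$. The Bayes rule for sign recovery therefore minimizes $\|y-E\beta\|_2^2$ over the support of the prior. Starting from $\beta^*$, delete the $i\in S$ that minimizes $\mathrm{sign}(\beta_i^*)g_i$. Insert $B\,\mathrm{sign}(g_j)$ at the $j\in T$ that maximizes $|g_j|$. By Lemma D.1 and the asymptotics of Gaussian maxima, the criterion changes by
$$2nB\{\mathrm{sign}(\beta_i^*)g_i-|g_j|+B(1+o_p(1))\}=2nB\{B-B_*+o_p(\ell)\}.$$
This is negative w.h.p., so the Bayes rule fails w.h.p. □

### B.2 Proof of Theorem 4.5

W.h.p. $\Psi$ satisfies Assumption 3.1 with $K=C\sqrt{\log p}$, so Lemmas C.2 and C.3 apply conditionally on $\Psi$. Fix $\kappa'\in(\kappa_c,1)$ with $\kappa'+\vartheta<2\kappa_c$. Call $\lambda\in[1/n,n]$ *regular* if $\mathcal R(\lambda)\le n^{\kappa'-1}$. By Lemma C.2, penalties with $\lambda/\lambda_c\to\rho\in(1,\infty)$ are regular w.h.p.

Given $e$, the vectors $V_j=(g_j/\tau_0,\Psi_j/\psi)$ are i.i.d. standard normal in $\mathbb R^{q+1}$. W.h.p. $\max_j\|V_j\|_2\le C\sqrt{\log p}$. We apply Lemma D.3 to $(V_j)_{j\in T}$ and the sets
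$$\{V:|V^\top w|>t,\ |V^\top w'|\ge t'\},$$
which form a class of VC dimension bounded in terms of $q$.

None of these events depends on $\lambda$. We may therefore argue deterministically, along any sequence of outcomes in these events and any sequence of regular penalties. Define
$$D=\psi\|\nu\|_2,\qquad\tau=\sqrt{\tau_0^2+D^2},\qquad w=(\tau_0,\psi\nu)/\tau,\qquad u=\lambda/\tau.$$
Let $k(t)=2|T|\bar\Phi(t)$, where $\bar\Phi$ is the standard normal upper tail, and let $k=k(u)$. The vector $w$ has unit length, and Lemma C.3 gives
$$\delta_j=\tau\,\eta_u(V_j^\top w+\Delta_j'),\qquad|\Delta_j'|\le n^{-c}(1+u),\qquad j\in T.\tag{7}$$

**Step I: the false positives absorb the confounder.** We have $\|\mu\|_2\to0$ and
$$\|\Psi_S^\top\delta_S\|_2^2\le sK^2\psi^2\mathcal R(\lambda)\le n^{\vartheta+\kappa'-2\kappa_c+o(1)}\to0.$$
Since $\Psi^\top\delta=\phi-\mu$, it follows that
$$\Psi_T^\top\delta_T\to\phi.\tag{8}$$
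As $\|\Psi_T^\top\delta_T\|_2^2\le K^2\psi^2\,\mathrm{FP}\,\mathcal R(\lambda)$, this forces $\mathrm{FP}\ge n^c$.

In particular $\delta_T\neq0$, so (7) implies $u\le C\sqrt{\log p}$. Hence $|\Delta_j'|\le n^{-c}$, with a smaller $c$. Next, every $j\in T$ with $|V_j^\top w|>u+2$ has $\delta_j^2\ge\tau^2\ge1/(2n)$, so there are at most $2n^{\kappa'}$ such indices. Lemma D.3 then gives $k(u+2)\le Cn^{\kappa'}$. Since $\kappa'<\gamma$, we conclude that $u^2\asymp\log n$.

**Step II: counts and norms.** By (7) and Lemma D.3, uniformly in $0\le t\le C\sqrt{\log p}$,
$$\#\{j\in T:|\delta_j|>\tau t\}=(1+o(1))\,k(u+t)+O(\log^2p).$$
Here we used that a shift of $n^{-c}$ changes $\bar\Phi$ by a factor $1+o(1)$ in this range. For larger $t$ the count is zero.

Taking $t=0$ shows that $k\sim\mathrm{FP}\ge n^c$. Now integrate the count against $dt$ and against $2t\,dt$, using
$$\int_0^\infty\bar\Phi(u+t)\,dt\sim\frac{\bar\Phi(u)}u,\qquad\int_0^\infty2t\,\bar\Phi(u+t)\,dt\sim\frac{2\bar\Phi(u)}{u^2}.$$
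We obtain
$$\mathrm{FP}\sim k,\qquad\|\delta_T\|_1\sim\tau k/u,\qquad\|\delta_T\|_2^2\sim2\tau^2k/u^2.\tag{9}$$

**Step III: the balance equation.** We claim that $\sum_{j\in T}V_j\delta_j=\tau k(w+o(1))$. In the direction $w$, (7) and (9) give
$$\sum_{j\in T}(V_j^\top w)\delta_j=(u+o(1))\|\delta_T\|_1+\|\delta_T\|_2^2/\tau\sim\tau k.$$

Let $w'\perp w$ be a unit vector. The set $\{|V^\top w|>u-n^{-c},\ |V^\top w'|\ge\sqrt u\}$ has Gaussian measure $o(k/|T|)$. By Lemma D.3, it contains $o(k)$ of the points. Summing over the false positives therefore gives
$$\sum_{j\in T:\,\delta_j\ne0}(V_j^\top w')^2\le u\,\mathrm{FP}+o(k\log p)=o(ku^2).$$
By Cauchy–Schwarz and (9), $\sum_{j\in T}(V_j^\top w')\delta_j=o(\tau k)$, uniformly in $w'$. This proves the claim. Its last $q$ coordinates, together with (8), give
$$\psi\tau k\,\big(\psi\nu/\tau+o(1)\big)\to\phi.\tag{10}$$

**Step IV: solving the equation.** Pass to a subsequence on which $\sqrt nD\to h\in[0,\infty]$. Since $u\to\infty$, we have $u^2\sim2\log(p/k)$. Recall that $\lambda=u\tau$ and $u^2\asymp L$.

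- If $h=0$, then $\tau\sim n^{-1/2}$, and (10) forces $k\psi/\sqrt n\to\infty$. Hence $\limsup\lambda/\lambda_c\le1$. By (9), $\mathcal R(\lambda)/R_*\to\infty$.
- If $h=\infty$, then $\sqrt n\tau\to\infty$, so $\lambda/\lambda_c\to\infty$. By (10), $k\sim\|\phi\|_2/(\psi\tau)$, and (9) again gives $\mathcal R(\lambda)/R_*\to\infty$.
- If $0<h<\infty$, then $n\tau^2\to1+h^2$. By (10), $k\sim\|\phi\|_2\sqrt n/(\psi h)$ and $\sqrt n\psi\nu\to h\phi/\|\phi\|_2$. Hence $u^2\sim2L$, and
$$\lambda/\lambda_c\to\sqrt{1+h^2},\qquad\|\delta_T\|_2^2\sim\frac{1+h^2}h\,R_*.\tag{11}$$

In the last case, the other parts of the risk are negligible. Indeed, $\lambda$ and $\|\Psi\nu\|_\infty$ are $O(\ell)$. Lemma C.3 then gives $\max_j|\Delta_j|\le n^{-1/2-c}$ and $\|\delta\|_\infty=O(\ell)$. Since $R_*=n^{\kappa_c-1+o(1)}$ and $\vartheta<\kappa_c$, we get $\|\delta_S\|_2^2=o(R_*)$. We also get $\|\delta\|_1\le C(\mathrm{FP}+s)\ell\le n^{\alpha+o(1)}$.

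Finally, $\nu=U^\top(e-E\delta+U\mu)/n$, so Lemma D.1 gives
$$\|\mu\|_2\le C(\|\nu\|_2+\ell+\ell\|\delta\|_1)\le n^{\kappa_c-1+o(1)}.$$
Thus $\|\mu\|_2^2=o(R_*)$, and $\mathcal R(\lambda)\sim\|\delta\|_2^2\sim\|\delta_T\|_2^2$.

If $\lambda/\lambda_c\to\rho\in(1,\infty)$, every subsequential limit must be $h=\sqrt{\rho^2-1}$. This proves parts 1 and 2. For the final assertion, $\mathcal R(\sqrt2\lambda_c)\sim2R_*$, so every $\lambda$ with $\mathcal R(\lambda)\le(2+o(1))R_*$ is regular. For such penalties, the three cases leave only $(1+h^2)/h\le2$. This means $h=1$, and (11) completes the proof. □

### B.3 Proofs of Corollaries 4.6 and 5.1

*Proof of Corollary 4.6.* Put $W_j=g_j+\sqrt{(\rho^2-1)/n}\ \Psi_j^\top\phi/(\psi\|\phi\|_2)$. Given $e$, these variables are i.i.d. centered normal, with variance $(\rho^2+o_p(1))/n$. Theorem 4.5 gives $\|\widehat z-\beta^*-W\|_\infty=o_p(\ell)$. Hence
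$$\max_{j\in T}|\widehat z_j|=\rho\sqrt{2\log p/n}+o_p(\ell),\qquad\min_{j\in S}\mathrm{sign}(\beta_j^*)\widehat z_j=B-\rho\sqrt{2\log s/n}+o_p(\ell).$$
The first quantity exceeds $\lambda$ w.h.p., because $\mathrm{FP}>0$. So a successful threshold exists exactly when the second quantity exceeds the first. □

*Proof of Corollary 5.1.* Let $\mathcal R_f$ be the risk of the fit that omits fold $f$. Let $R_*'$ and $\lambda_c'$ correspond to the training size $n(1-1/F)$.

Given $\Psi$ and the training data, a held-out residual is $e_i$ plus an independent $N(0,\mathcal R_f)$ variable. By Lemma D.1, w.h.p. and uniformly over the grid, the validation loss minus the fold average of $e_i^2$ is
$$(1+O(\ell))\mathcal R_f+O(\ell\sqrt{\mathcal R_f}).$$
Theorem 4.5 gives $\mathcal R_f\ge(2-o_p(1))R_*'\gg\ell^2$ uniformly, so this equals $(1+o_p(1))\mathcal R_f$.

At the grid point nearest to $\sqrt2\lambda_c'$, every fold attains the lower bound asymptotically. Hence $\mathcal R_f(\widehat\lambda)\sim2R_*'$ for each $f$. By Theorem 4.5, $\widehat\lambda\sim\sqrt2\lambda_c'\sim\sqrt{2F/(F-1)}\,\lambda_c$. □

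## C TECHNICAL LEMMAS

**Lemma C.1 (Decoupling one column).** *Let $\log p\le n/4$. Fix $j$ and $\theta\in\mathbb R$, and suppose that*
$$X_j=a+\xi,\qquad y=f+\theta X_j+\varepsilon.$$
*Assume that $(X_{-j},a,f)$, $\xi\sim N(0,\sigma_\xi^2I_n)$ and $\varepsilon\sim N(0,\sigma_\varepsilon^2I_n)$ are independent, with $\sigma_\xi,\sigma_\varepsilon\in[1/M,M]$. Put*
$$t=\widehat\beta_j-\theta,\qquad\zeta=\xi+t(\sigma_\xi^2/\sigma_\varepsilon^2)\varepsilon,\qquad d=\varepsilon-t\xi-r.$$
*There is $C=C(M)$ such that, with probability at least $1-Cp^{-2}$,*
$$|\langle\zeta,d\rangle|\le C(1+\|d\|_2)\sqrt{\log p}$$
*for every $\lambda\in[1/n,n]$ at which $|t|\le M$, $\|r\|_2\le M\sqrt n$ and $\|X_j\|_2\le n$.*

*Proof.* Let $\mathcal K=\{z:\|X_{-j}^\top z\|_\infty\le n\}$. For deterministic $(t,\lambda)$, let $r(t,\lambda)$ be the projection onto $\lambda\mathcal K$ of
$$y-(\theta+t)X_j=f-ta+(\varepsilon-t\xi).$$
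Define $\zeta(t)$ and $d(t,\lambda)$ accordingly. The vector $\widehat\beta_{-j}$ solves the Lasso with response $y-\widehat\beta_jX_j$. By Lemma D.4, the actual residual is therefore $r(\widehat\beta_j-\theta,\lambda)$.

For fixed $t$, the jointly Gaussian vectors $\zeta(t)$ and $\varepsilon-t\xi$ are uncorrelated. Since $d(t,\lambda)$ is a function of $\varepsilon-t\xi$ and $(X_{-j},a,f)$, it is independent of $\zeta(t)$. So $\langle\zeta,d\rangle$ is conditionally centered normal, with variance at most $C\|d\|_2^2$.

Take a grid of mesh $n^{-4}$ in $[-M,M]\times[1/n,n]$. It has $O(n^9)=O(p^{18})$ points. With probability at least $1-Cp^{-2}$, we have $|\langle\zeta,d\rangle|\le C\|d\|_2\sqrt{\log p}$ at every grid point, and $\|\xi\|_2+\|\varepsilon\|_2\le C\sqrt n$.

It remains to pass from the grid to all parameters. Let $r$ and $r'$ be the projections of one point onto $\lambda\mathcal K$ and $\varrho\lambda\mathcal K$, where $\varrho>0$. Test their variational inequalities at $r'/\varrho$ and $\varrho r$, respectively. Adding $\varrho$ times the first to the second gives $\langle r'-r,r'-\varrho r\rangle\le0$. Hence
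$$\|r'-r\|_2\le|\varrho-1|\,\|r\|_2.$$
Projections are also 1-Lipschitz in the point projected. Rounding first $\lambda$ and then $t$ to the grid thus changes $r$ by at most $n^{-3}\|r\|_2+n^{-4}\|X_j\|_2$. So $d$ and $\zeta$ change by $O(n^{-2})$, and their inner product changes by $O(1)$. □

**Lemma C.2 (Preliminary risk bound).** *Under Assumption 3.1, fix $\kappa_0,\kappa'$ and $C_0$ with $\max(\kappa_0,\kappa_c,\vartheta)<\kappa'<1$. W.h.p., $\mathcal R(\lambda)\le n^{\kappa'-1}$ for all $\lambda\in[\lambda(\kappa_0),C_0\ell]$.*

*Proof.* Choose $\kappa_1$ strictly between $\max(\kappa_0,\kappa_c,\vartheta)$ and $\kappa'$. Let $\lambda_1=\lambda(\kappa_1)$, so that $\lambda-\lambda_1\ge c\ell$. Put $v=E\delta-U\mu=e-r$ and $x=\|v\|_2/\sqrt n$.

The vector $\delta^\circ=\Psi(\Psi^\top\Psi)^{-1}\phi$ satisfies $\Psi^\top\delta^\circ=\phi$, $\|\delta^\circ\|_2\le C/(\psi\sqrt p)$ and $\|\delta^\circ\|_1\le C/\psi$. Comparing the objective at $\widehat\beta$ and at $\beta^*+\delta^\circ$ gives
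$$\frac{x^2}2+\lambda\|\delta\|_1\le g^\top\delta-\frac{e^\top U\mu}n+2\lambda\sqrt s\|\delta\|_2+\frac{\|E\delta^\circ\|_2^2}{2n}+(\lambda+\|g\|_\infty)\|\delta^\circ\|_1.$$
By Lemma D.1, w.h.p. the last two terms are at most $n^{\kappa_c-1+o(1)}$, and $\|U^\top e/n\|_2\le C\sqrt q\,\ell$. Moreover,
$$g^\top\delta\le\lambda_1\|\delta\|_1+\|\eta_{\lambda_1}(g)\|_2\|\delta\|_2,$$
and Markov's inequality gives $\|\eta_{\lambda_1}(g)\|_2^2\le n^{\kappa_1-1+o(1)}$ w.h.p. Hence, for some $a_n$ with $a_n^2=n^{\kappa_1-1+o(1)}$,
$$x^2/2+c\ell\|\delta\|_1\le a_n^2+a_n\sqrt{\mathcal R(\lambda)}.$$

Apply Lemma D.2 to the matrix $[E,U]$ and the vector $(\delta,-\mu)$. Since $\sqrt q\,\ell\to0$, it gives $\sqrt{\mathcal R(\lambda)}\le8x+C\ell\|\delta\|_1$. As $a_n\to0$, substitution yields $x^2+\ell\|\delta\|_1\le Ca_n^2$. Therefore $\mathcal R(\lambda)\le Ca_n^2\le n^{\kappa'-1}$. □

**Lemma C.3 (Coordinatewise expansion).** *Under Assumption 3.1, for every $c_0>0$ there is $c>0$ such that the following holds w.h.p. For all $\lambda\in[1/n,n]$ with $\mathcal R(\lambda)\le n^{-c_0}$, and for all $j$,*
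$$\widehat z_j=\beta_j^*+g_j+\Psi_j^\top\nu+\Delta_j,\qquad|\Delta_j|\le n^{-c}\big(\ell+\lambda+|\Psi_j^\top\nu|\big).$$

*Proof.* Define $v$ and $x$ as in the previous proof. By Lemma D.4, $(\delta,-\mu)$ has at most $n+s+q\le3n$ nonzero entries. Gaussian concentration of the operator norm and a union bound show that, w.h.p., every submatrix of $[E,U]$ with at most $3n$ columns has norm at most $C\sqrt{n\log p}$. Hence $x^2\le C\mathcal R(\lambda)\log p$, which is polynomially small.

For each $j$, apply Lemma C.1 with
$$a=U\Psi_j,\qquad\xi=E_j,\qquad\theta=\beta_j^*,\qquad f=X_{-j}\beta^*_{-j}+U\phi,\qquad\varepsilon=e.$$
Then $t=\delta_j$ and $d=v-tE_j$. The size conditions hold, since $|t|\le1$, $\|r\|_2\le3\sqrt n$ and $\|X_j\|_2\le n^{1/2+o(1)}$. We obtain
$$|E_j^\top d+t\,e^\top d|/n\le C\ell(\ell+x+|t|).$$
Also $|e^\top d|/n\le2x+|tg_j|\le C(x+\ell)$. Therefore
$$|E_j^\top d|/n\le C(x+\ell)(\ell+|t|).$$

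Since $X_j=U\Psi_j+E_j$ and $r=e-tE_j-d$, definition (3) gives the stated expansion with
$$\Delta_j=t(1-\|E_j\|_2^2/n)-E_j^\top d/n.$$
Thus $|\Delta_j|\le C(x+\ell)(\ell+|t|)$. Finally, $|\widehat z_j-\widehat\beta_j|\le\lambda$ implies
$$|t|\le\lambda+C\ell+|\Psi_j^\top\nu|+|\Delta_j|.$$
Substituting this bound and absorbing the term in $|\Delta_j|$ completes the proof. □

## D SUPPORTING RESULTS FROM THE LITERATURE

**Lemma D.1 (Bernstein's inequality).** *Let $(a_i,a_i')$, $i\le n$, be i.i.d. centered Gaussian pairs, and let $\log p\le n$. For each $m>0$ there is $C_m$ such that, with probability at least $1-2p^{-m}$,*
$$|a^\top a'/n-\mathbb Ea_1a_1'|\le C_m\ell\sqrt{\mathrm{Var}(a_1)\mathrm{Var}(a_1')}.$$

**Lemma D.2 (Raskutti et al., 2010, Theorem 1).** *Let $X\in\mathbb R^{n\times p}$ have i.i.d. $N(0,\Sigma)$ rows. With probability at least $1-Ce^{-cn}$, for all $a\in\mathbb R^p$,*
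$$\|Xa\|_2/\sqrt n\ge\tfrac14\|\Sigma^{1/2}a\|_2-9\max_j\Sigma_{jj}^{1/2}\,\ell\,\|a\|_1.$$

**Lemma D.3 (Vapnik–Chervonenkis relative deviations; see Boucheron et al., 2005, Theorem 5.1).** *Let $N(\mathcal A)$ count how many of $m\geq2$ i.i.d. points with law $P$ fall in $\mathcal A$. For a class of VC dimension $d$, with probability at least $1-1/m$, every set $\mathcal A$ in the class satisfies*
$$|N(\mathcal A)-mP(\mathcal A)|\le C_d\big(\sqrt{mP(\mathcal A)\log m}+\log m\big).$$

**Lemma D.4 (Tibshirani & Taylor, 2012; Tibshirani, 2013).** *The residual in (3) is the Euclidean projection of $y$ onto $\{z:\|X^\top z\|_\infty\le n\lambda\}$. If $X$ has a density, then almost surely, for all $y$ and all $\lambda>0$, the Lasso solution is unique and has at most $n$ nonzero entries.*
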